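# Approximation Thresholds for Experimental Design Networks: Concave Envelopes and Free Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experimental design network, Poisson data streams are routed to learners so as to maximize their total expected utility. Existing algorithms guarantee a fraction $1-1/e$ of the optimum. We study the best guarantee achievable in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed finite family of monotone, Lipschitz, efficiently evaluable utilities, it equals the worst ratio of a utility to its concave envelope. We then let the learning model be part of the input. The factor $1-1/e$ is optimal for information gain in binary classification and for D-optimal multi-output linear regression. If regression samples have signal-to-noise ratio at most $\kappa$, a deterministic convex relaxation does strictly better. This relaxation is optimal for isotropic streams at every $\kappa$, and for arbitrary streams when $\kappa$ is below an absolute constant. In both cases the threshold is an explicit ratio of logarithmic moments of the Poisson and Marchenko–Pastur laws. For arbitrary streams and large $\kappa$, the threshold is $1-1/e+\Theta(1/\log\kappa)$.

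## I. Introduction

We consider learners that train models on samples fetched over a capacitated network. Liu et al. [1] introduced this setting under the name *experimental design networks*. Samples arrive in Poisson streams, each learner values its samples by a design criterion, and the network chooses the rates. For D-optimal Bayesian linear regression, they gave a Frank–Wolfe algorithm with ratio $1-1/e$. They asked what happens for other criteria and for nonlinear learning tasks.

To answer this, one needs to know which property of a learner makes rate allocation hard. Submodularity alone does not tell us. The usual proof that $1-1/e$ is optimal uses coverage functions [4], and Poisson sampling makes coverage functions concave [5]. The standard hard instances therefore become easy in this model.

Our contributions are as follows. All statements of optimality assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

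- We find the exact approximation threshold of every fixed finite family of monotone, Lipschitz, efficiently evaluable utilities. It is the worst ratio of a utility to its concave envelope. The hardness half also holds for infinite families.
- For multi-output regression with signal-to-noise ratio (SNR) at most $\kappa$, we give a deterministic algorithm that beats $1-1/e$ for every fixed $\kappa$, in any dimension.
- We prove that this algorithm is optimal when streams are isotropic, and for all streams when $\kappa$ is sufficiently small. The threshold compares the classical Poisson law with its counterpart in free probability.
- We prove that $1-1/e$ is optimal for multi-output regression without an SNR bound, and for information gain in binary classification.

Two limits should be noted. For non-isotropic streams outside the low-SNR range, we obtain bounds rather than the exact threshold. Also, our regression hardness uses vector-valued labels. The algorithm covers the scalar labels of [1], but we claim no hardness for that subclass.

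Sections II and III review related work and background, and Section IV states the problem. Section V contains the main results, Section VI gives extensions, and Section VII concludes.

## II. Related Work

**Experimental Design in Networks.** Li et al. [2] extend [1] to distributed algorithms, multicast and random features, again with ratio $1-1/e$. Both works build on continuous DR-submodular maximization [3]. Kireeva and Mourrat [6] show that information gain from Poisson streams can be non-concave for non-Gaussian channels. We quantify how far from concave it can be, and show what this costs computationally. The hardness results of Bansal and Xu [8] concern discrete A- and E-design, without Poisson arrivals.

**Non-Concave Utilities and Tight Hardness.** The concave envelope relaxation is classical, and its duality gap is studied in [9], [10]. Closest to our first theorem is the work of Kumar et al. [11]. Assuming the Unique Games Conjecture, they show that a linear program is optimal for monotone packing problems over finite alphabets. Barman et al. [12] find exact thresholds for concave coverage. We treat continuous vector rates and arbitrary routing, with a reduction that does not depend on the utility.

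Our reduction adapts Feige's partition systems [4]. The use of high girth to suppress unintended routes comes from routing hardness [14], and our cloning step is a form of the sparse incomparability lemma (see [15]). Comparing concentrated solutions with their average follows Vondrák's symmetry gap [13].

**Random Matrices.** Our relaxation has the form of a deterministic equivalent for channel capacity [16], [17], and resembles the saddle-point relaxation of Nikolov and Singh [7]. We need inequalities that hold in every dimension. The upper bound uses the interpolation method of Guerra and of Franz and Leone [18]. The lower bound uses Lieb's concavity theorem, as in [19]. The contrast between tensor and free independence, which drives our hard instances, is standard in free probability [24].

## III. Technical Preliminary

### A. Label Cover

An instance consists of a biregular bipartite graph $(V_1,V_2,E)$, a label set $\Omega$, and maps $\pi_{uv}:\Omega\to\Omega$. A labeling $\sigma$ satisfies the edge $(u,v)$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges. This holds with $|\Omega|$ and all degrees bounded in terms of $\delta$ [4], [21].

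### B. Poisson Sums of Matrices

Let independent copies of bounded random matrices $A_x\succeq0$ arrive at Poisson rates $\lambda_x$, and let $S_t$ be the sum of those that arrive by time $t$. For continuous $\psi$ of polynomial growth, the perturbation and Mecke formulas [23] state that

$$\frac{d}{dt}\mathbb E\psi(S_t)=\sum_x\lambda_x\mathbb E[\psi(S_t+A_x)-\psi(S_t)],\tag{1}$$

$$\mathbb E\operatorname{tr}[S_t\psi(S_t)]=t\sum_x\lambda_x\mathbb E\operatorname{tr}[A_x\psi(S_t+A_x)].\tag{2}$$

Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}$ [19, Lemma 3.4]. Split $[0,1]$ into $n$ equal intervals and let $n\to\infty$. For symmetric $L$ and $\theta>0$, this gives

$$\mathbb E\operatorname{tr}e^{L-\theta S_1}\le\operatorname{tr}\exp\Big(L-\sum_x\lambda_x\mathbb E[I-e^{-\theta A_x}]\Big),\tag{3}$$

with equality in dimension one. We also use the Lieb–Thirring inequality [20]: $\operatorname{tr}(PH)^n\le\operatorname{tr}P^nH^n$ for $P,H\succeq0$ and integers $n\ge1$.

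### C. The Free Poisson Law

Let $s_1,\dots,s_N$ be independent uniform vectors in $\{\pm1\}^h$, where $h\to\infty$ and $N/h\to\nu$. The spectral distribution of $h^{-1}\sum_is_is_i^\top$ converges to the Marchenko–Pastur, or *free Poisson*, law of rate $\nu$. A variable $W_\nu$ with this law satisfies [16]

$$\mathbb E\log(1+aW_\nu)=\min_{q>0}\,[\,q-\log q-1+\nu\log(1+aq)\,].\tag{4}$$

We write $N_\nu$ for an ordinary Poisson variable of mean $\nu$.

## IV. Problem Formulation

### A. Network Model

As in [1], the network is a directed acyclic graph with link capacities, data sources, and a set $\mathcal L$ of learners at sinks. A commodity is a pair of a *stream* $x$ and a label type, and each learner wants one type. Sources generate commodities at given rates, and routers may split or drop traffic.

Let $\mathcal D$ be the polytope of feasible allocations, $\lambda^\ell$ the vector of stream rates delivered to learner $\ell$, and $\lambda_{\rm MAX}$ the total source rate. Time is measured in units of the acquisition period. Learner $\ell$ thus receives independent Poisson counts with mean vector $\lambda^\ell$.

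### B. Networked Learning Problem

A *learner model* consists of a finite stream set $\mathcal X$ and a nondecreasing Lipschitz utility $U:\mathbb R_+^{\mathcal X}\to\mathbb R_+$. Any nonnegative, nondecreasing function $G$ of the counts with bounded increments yields such a utility, namely $U(\lambda)=\mathbb EG(n)$. The problem is

$$\mathrm{OPT}=\max_{\lambda\in\mathcal D}\sum_{\ell\in\mathcal L}U^\ell(\lambda^\ell).$$

An *$\alpha$-approximation* returns, with probability at least $2/3$, an allocation of value at least $\alpha\,\mathrm{OPT}-\epsilon$. Its running time is polynomial in the input size, $\lambda_{\rm MAX}$ and $1/\epsilon$. The *threshold* of a family of models is the supremum of the achievable $\alpha$.

**Regression Learners.** The learner has a Gaussian prior with covariance $\Sigma$ on $\beta\in\mathbb R^d$. A sample consists of a feature matrix $X$ and the label $X\beta+N(0,\sigma^2I)$. Each stream draws $X$ from an explicitly given finite distribution, possibly a point mass. Let $A_x=\sigma^{-2}\Sigma^{1/2}X^\top X\Sigma^{1/2}$ be the information matrix of a sample from stream $x$. The D-optimal utility is

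$$U(\lambda)=\mathbb E\log\det(I+S_1).$$

When every stream has one fixed row $X$, this is the objective of [1].

The learner has *SNR at most $\kappa$* if $A_x\preceq\kappa I$ always. A stream is *isotropic* if $\mathbb E\psi(A_x)$ is a multiple of $I$ for every scalar function $\psi$. When $\Sigma=I$, examples include random sign features and uniformly random subsets of coordinates.

**Classification Learners.** The learner has a uniform prior on an explicitly given finite class of hypotheses $\mathcal X\to\{0,1\}$. A sample of stream $x$ reveals the label of $x$. The function $G(n)$ is the mutual information between the hypothesis and the labels.

## V. Main Results

### A. The Threshold of a Family of Learners

Let $\widehat U(\lambda)$ be the supremum of $\mathbb EU(z)$ over finitely supported random vectors $z\ge0$ with mean $\lambda$. This is the concave envelope of $U$. For a family $\mathcal U$ of models, define

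$$\rho(\mathcal U)=\inf\{U(\lambda)/\widehat U(\lambda):U\in\mathcal U,\ \widehat U(\lambda)>0\}.$$

**Theorem 1.** *Let $\mathcal U$ be a family of learner models.*

*(a) Suppose that $\mathcal U$ is finite, and that each $U(\lambda)$ can be evaluated within $\delta$ in time polynomial in the input length, $\|\lambda\|_1$ and $1/\delta$. Then there is a $\rho(\mathcal U)$-approximation.*

*(b) For every $\alpha>\rho(\mathcal U)$, $\alpha$-approximation is NP-hard, even if all learners have the same fixed utility from $\mathcal U$.*

A family as in (a) therefore has an approximation scheme if all its utilities are concave, and is otherwise NP-hard to approximate within some constant. The algorithm behind (a) is exponential in $|\mathcal X|$, so models that are part of the input need a different one.

### B. Algorithm and Theoretical Guarantee for Regression

For a regression learner, let $g_\lambda(Q)=\sum_x\lambda_x\mathbb E\log\det(I+QA_x)$. Define the *free relaxation*

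$$F(\lambda)=\min_{Q\succ0}\big[\operatorname{tr}Q-\log\det Q-d+g_\lambda(Q)\big].\tag{5}$$

As a minimum of affine functions of $\lambda$, it is concave.

> **Algorithm 1.** Maximize $\sum_\ell F^\ell(\lambda^\ell)$ over $\mathcal D$, to within $\epsilon$, by the ellipsoid method. To evaluate $F$ and a supergradient, iterate $Q\leftarrow(I+\nabla g_\lambda(Q))^{-1}$ from $Q=I$.

Set

$$\alpha(\kappa)=\inf_{0<a\le\kappa,\ \nu>0}\frac{\mathbb E\log(1+aN_\nu)}{\mathbb E\log(1+aW_\nu)},\qquad\tau=\frac{\kappa}{(1+\kappa)\log(1+\kappa)}.$$

**Theorem 2.** *There is an absolute constant $\kappa_0>0$ with the following property. Fix $\kappa>0$, and consider multi-output regression learners with SNR at most $\kappa$.*

*(a) Algorithm 1 runs in deterministic time polynomial in the input size and $\log(1/\epsilon)$. Its ratio is at least $1-(1-\tau)^{1/\tau}>1-1/e$.*

*(b) Its ratio is at least $\alpha(\kappa)$ if all streams are isotropic, or if $\kappa\le\kappa_0$.*

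*(c) Any ratio above $\alpha(\kappa)$ is NP-hard. This holds for isotropic streams, and also for streams with fixed feature matrices.*

*(d) We have $\alpha(\kappa)=1-\Theta(\kappa^2)$ as $\kappa\to0$. As $\kappa\to\infty$, both $\alpha(\kappa)$ and the bound in (a) are $1-1/e+\Theta(1/\log\kappa)$.*

### C. Optimality of Frank–Wolfe

**Theorem 3.** *Any ratio above $1-1/e$ is NP-hard for multi-output regression learners without an SNR bound, and for classification learners.*

In both families, $G$ is monotone and DR-submodular because samples are independent given the model [22]. Frank–Wolfe with sampled gradients [1], [3] thus attains every ratio below $1-1/e$. Both thresholds are exactly $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### D. Proof of Theorem 1

For (a), place a grid of spacing $\delta$ on $[0,\lambda_{\rm MAX}]^{\mathcal X}$. It has polynomial size because $\mathcal U$ is fixed. Over $\lambda\in\mathcal D$ and probability vectors $w^\ell$ on the grid, solve the linear program

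$$\max\sum_{\ell,z}w_z^\ell U^\ell(z)\quad\text{subject to}\quad\sum_zw^\ell_zz\le\lambda^\ell\ \text{ for all }\ell.$$

Rounding an optimal allocation down shows that the value is at least $\mathrm{OPT}-O(\delta|\mathcal L|)$. By monotonicity and the definition of $\rho$, we have $U^\ell(\lambda^\ell)\ge\rho\sum_zw^\ell_zU^\ell(z)$. Evaluation errors add another $O(\delta|\mathcal L|)$, so $\delta=\Theta(\epsilon/|\mathcal L|)$ suffices.

Part (b) rests on a statement about networks alone. All lemmas are proved in the Appendix.

**Lemma 1.** *Fix $\epsilon>0$ and rational vectors $z^1,\dots,z^k\in\mathbb R_+^{\mathcal X}$ with average $\bar z$. It is NP-hard to distinguish the following cases, for acyclic networks with bounded source rates.*

- *YES: Some feasible allocation gives each $z^i$ to a $1/k$ fraction of the learners, using one prescribed route per commodity.*
- *NO: Every feasible allocation satisfies*

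$$\sum_\ell\|(\lambda^\ell-\bar z)^+\|_1\le\epsilon|\mathcal L|,\tag{6}$$

*even if links are made bidirectional and all nodes may forward.*

Let $\alpha>\rho(\mathcal U)$. By continuity, there are $U\in\mathcal U$ and rational vectors $z^i$, possibly repeated, with $U(\bar z)<\frac\alpha k\sum_iU(z^i)$. Give every learner the utility $U$.

An allocation satisfying (6) has value at most $|\mathcal L|(U(\bar z)+O(\epsilon))$. In the YES case, $\mathrm{OPT}\ge\frac{|\mathcal L|}k\sum_iU(z^i)$. For small $\epsilon$, the output of an $\alpha$-approximation therefore violates (6) exactly in the YES case. ∎

### E. Proof of Theorem 2

Fix one learner and a rate vector $\lambda$, and write $g=g_\lambda$.

**Lemma 2.** *The minimizer $Q$ in (5) is the unique positive definite solution of $Q^{-1}=I+\nabla g(Q)$. The iterates in Algorithm 1 satisfy*

$$Q\preceq Q_k\preceq\Big(1+\big(\tfrac{\kappa}{1+\kappa}\big)^k\kappa\|\lambda\|_1\Big)Q.$$

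**Lemma 3.** $\big(1-(1-\tau)^{1/\tau}\big)F\le U\le F$.

By Lemma 2, we can compute $F$ and the supergradient $[\mathbb E\log\det(I+QA_x)]_x$ to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$. Moreover, any bound $\alpha F\le U\le F$ makes Algorithm 1 an $\alpha$-approximation. Since $(1-\tau)^{1/\tau}\le e^{-1-\tau/2}$, part (a) follows.

**Reduction to Scalar Learners.** Put $\omega=1-\alpha(\kappa)$. For (b), we must show that $F-U\le\omega F$.

For each stream of positive rate and each possible value $A$ of its information matrix, diagonalize $Q^{1/2}AQ^{1/2}$. List all the resulting positive eigenvalues as $b_j$, with unit eigenvectors $v_j$. Let $\nu_j$ be the expected number of arrivals of the corresponding $A$, and put $m_j=\nu_jb_j/(1+b_j)$. Lemma 2 and the SNR bound give

$$R:=I-Q=\sum_jm_jv_jv_j^\top,\qquad b_j\le\kappa(1-r_j),\tag{7}$$

where $r_j=v_j^\top Rv_j\in(0,1)$. Let $f(y)=e^y-1-y$, and define

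$$H_\theta(b)=\theta-\frac{1+b}{b}(1-e^{-\theta b}),\qquad Z_\theta=\sum_jm_jH_\theta(b_j)v_jv_j^\top,$$

$$\varphi(r,b)=\frac{1+b}{b}\log(1+b)+\sum_{n\ge2}\frac{r^{n-1}}n,\qquad J(r,b)=\int_0^\infty\frac{f(rH_\theta(b))}{r}\,\frac{e^{-\theta}}\theta\,d\theta.$$

The quotient $f(rh)/r$ is taken to be $0$ at $r=0$.

**Lemma 4.** *We have $F=\sum_jm_jv_j^\top\varphi(R,b_j)v_j$ and*

$$F-U\le\int_0^\infty\operatorname{tr}f(Z_\theta)\,\frac{e^{-\theta}}\theta\,d\theta,$$

*with equality if $d=1$.*

Consider $d=1$ and a single stream with information $a$ and rate $\nu$. By Lemma 2, such pairs correspond bijectively to pairs $(r,b)$ through $a=b/(1-r)$ and $\nu=r(1+b)/b$. Lemma 4 gives $F=r\varphi(r,b)$ and $F-U=rJ(r,b)$. Together with (4), this yields

$$\omega=\sup\{J(r,b)/\varphi(r,b):0<r<1,\ 0<b\le\kappa(1-r)\}.\tag{8}$$

**Isotropic Streams.** All the iterates $Q_k$ are multiples of $I$, so $R=rI$. We may assume $r>0$. For a unit eigenvector $e$ of $Z_\theta$, the weights $m_j(e^\top v_j)^2/r$ sum to one. Applying Jensen's inequality and summing over an eigenbasis gives

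$$\operatorname{tr}f(Z_\theta)\le\sum_jm_j\,f(rH_\theta(b_j))/r.$$

By Lemma 4, (7) and (8), we conclude that $F-U\le\sum_jm_jJ(r,b_j)\le\omega F$.

**Arbitrary Streams.** Now $R$ need not commute with $Z_\theta$. We replace Jensen's inequality by a trace inequality, and we control the curvature of $J$.

**Lemma 5.** *Let $m_j>0$, $R=\sum_jm_jv_jv_j^\top\preceq I$ and $h_j\ge-1/5$. Put $f_h(r)=f(rh)/r$. Then*

$$\operatorname{tr}f\Big(\sum_jm_jh_jv_jv_j^\top\Big)\le\sum_jm_jv_j^\top f_{h_j}(R)v_j.$$

**Lemma 6.** *For $0<b\le1$ and $0\le r<1$, we have $J(r,b)=\sum_{n\ge2}\mu_n(b)r^{n-1}/n$. Here $|\mu_n(b)|\le61b^3$ for all $n\ge3$, and $\mu_2(b)/b^2\to1/2$ as $b\to0$.*

By Lemma 6 and (8), $\omega=O(\kappa^2)$ as $\kappa\to0$. Taking $r=1/2$ and $b=\kappa/2$ in (8) gives $\omega=\Omega(\kappa^2)$. We can therefore choose $\kappa_0\le2/5$ so that $61\kappa^3\le\omega$ whenever $\kappa\le\kappa_0$.

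Let $\kappa\le\kappa_0$ and $b\le\kappa$. In the power series of $r\mapsto\omega\varphi(r,b)-J(r,b)$, every coefficient of degree at least two is nonnegative. This function is thus convex on $[0,1)$. Also,

$$\min_\theta H_\theta(b)=\frac{\log(1+b)}b-1\ge-\frac b2\ge-\frac15,$$

so Lemma 5 applies to each $Z_\theta$. Hence

$$\omega F-(F-U)\ \ge\ \sum_jm_jv_j^\top(\omega\varphi-J)(R,b_j)v_j\ \ge\ \sum_jm_j(\omega\varphi-J)(r_j,b_j)\ \ge\ 0.$$

The first step uses Lemmas 4 and 5. The second is Jensen's inequality for the spectral measure of $R$ at $v_j$. The third uses (7) and (8). This proves (b).

**Hardness.** Fix rational $a\in(0,\kappa]$ and $\nu>0$. Take the parameter space $(\mathbb R^h)^{\otimes m}$, so that $d=h^m$, and let $\Sigma=I$. A sample of stream $i\in[m]$ draws a uniform $s\in\{\pm1\}^h$. It reports the contraction of $\beta$ with $s$ along the $i$-th factor, with noise variance $h/a$. Its information matrix is $a$ times the projection that acts as $ss^\top/h$ on factor $i$ and as the identity on the others. These streams are isotropic and have SNR $a$.

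Let $z^i$ put rate $h\nu$ on stream $i$ and nothing elsewhere. Then $U(z^i)/d$ does not depend on $i$ or $m$, and Section III-C gives

$$\lim_{h\to\infty}U(z^i)/d=\mathbb E\log(1+aW_\nu).$$

The passage to expectations is valid because the mean eigenvalue is $a\nu$ for every $h$ and the logarithm is sublinear.

At the average $\bar z$, the total number $N$ of samples is still Poisson with mean $h\nu$. With probability at least $1-(h\nu)^2/m$, no stream occurs twice. The projections then act on distinct factors, and the spectral distribution of their sum is $\mathrm{Binomial}(N,1/h)$. Averaged over $N$, this is the Poisson law of mean $\nu$. The normalized log-determinant never exceeds $aN/h$, so the exceptional event is negligible. For every $h$, therefore,

$$\lim_{m\to\infty}U(\bar z)/d=\mathbb E\log(1+aN_\nu).$$

Thus $\rho\le\alpha(\kappa)$, and Theorem 1(b) applies. Splitting each stream into $2^h$ streams of equal rate, one for each $s$, gives fixed feature matrices with the same utility values. This proves (c).

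**Asymptotics.** The limit $\kappa\to0$ was treated above. For $\kappa\ge1$,

$$\mathbb E\log(1+\kappa N_1)\le(1-1/e)\log\kappa+1,\qquad\mathbb E\log(1+\kappa W_1)\ge\log\kappa-1,$$

where the second bound follows from (4). Hence $\alpha(\kappa)\le1-1/e+O(1/\log\kappa)$. Lemma 3 with $d=1$ gives $\alpha(\kappa)\ge1-(1-\tau)^{1/\tau}\ge1-e^{-1-\tau/2}$, and $\tau\sim1/\log\kappa$. This proves (d). ∎

### F. Proof of Theorem 3

The regression claim follows from Theorem 2(c) and (d).

For classification, let $\beta$ be uniform in $(\mathbb F_2^h)^{\otimes m}$, with $h\ge2$. Write $\beta_{i,s}$ for its contraction with $s\in\mathbb F_2^h$ along factor $i$. For each $i$, each $s$ and each possible contraction $y$, create a stream $(i,s,y)$ with label $\mathbf 1[\beta_{i,s}=y]$. Let $z^i$ put rate $h2^{-h}$ on every stream with first coordinate $i$.

Consider the rates $z^i$ or their average $\bar z$. Let $B$ be the set of pairs $(i,s)$ for which a positive label arrives, and let $\beta_B$ be the corresponding contractions. The rates do not depend on $y$, so $B$ is independent of $\beta$. The data determine $(B,\beta_B)$. Conversely, $(B,\beta_B)$ and the counts determine all labels. Measuring entropy $\mathsf H$ and utility in bits, we get

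$$\mathsf H(\beta_B\mid B)\le U\le\mathsf H(\beta_B\mid B)+m2^h.$$

Let $d_i$ be the dimension of the span of $\{s:(i,s)\in B\}$. The kernel of the map $\beta\mapsto\beta_B$ is the tensor product of the annihilators of these spans. The $d_i$ are independent, so

$$h^{-m}\,\mathsf H(\beta_B\mid B)=1-\prod_i(1-\mathbb Ed_i/h).$$

At $z^i$, the variable $d_i$ is the rank of $N_h$ uniform vectors. Any $k$ uniform vectors are linearly independent with probability at least $1-2^{k-h}$, so $\mathbb Ed_i/h\to1$ as $h\to\infty$. At $\bar z$ we have $\mathbb Ed_i\le h/m$, and so

$$h^{-m}U(\bar z)\le1-(1-1/m)^m+m2^hh^{-m}.$$

Letting $m\to\infty$ and then $h\to\infty$ gives $\rho\le1-1/e$. Theorem 1(b) completes the proof. ∎

## VI. Extensions

**Other Routing Models.** The YES case of Lemma 1 uses fixed routes, while the NO case allows arbitrary bidirectional flows. Our hardness results thus hold for source routing and for bidirectional networks. They also hold under multicast, since each commodity in the construction has one receiver.

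**Prediction Error.** Theorem 1 does not require submodularity, so it also applies to reductions in Bayes risk. For nonlinear models, this can rule out every constant ratio. Let $\beta_0,\dots,\beta_m$ be independent uniform signs, and let the utility be the reduction in mean squared error for $\beta_0$. For each $i\ge1$, create two streams with labels $\beta_i$ and $\beta_0\beta_i$. Rate one on both streams of a single pair gives utility $(1-1/e)^2$. The average of these $m$ allocations gives at most $1/m$. Hence $\rho=0$ for this family.

**Multi-Stage Allocation.** Liu et al. also propose choosing rates anew in successive stages. Suppose that each stage selects a point of $\mathcal D$ based on the past, and that the objective is $\sum_\ell\mathbb EG(n^\ell)$. In a NO instance, we can couple each learner's arrivals to a subset of a Poisson process of rate $\bar z$, plus extra arrivals. By (6), the expected total number of extra arrivals is at most $\epsilon|\mathcal L|$. Every policy thus has value at most $|\mathcal L|(U(\bar z)+O(\epsilon))$. Estimating the optimal multi-stage value within a ratio above $\rho$ is therefore NP-hard as well.

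## VII. Conclusion

For a fixed finite family of learner models, the approximability of rate allocation is decided by how far their utilities lie below their concave envelopes. For multi-output regression with isotropic streams or low SNR, this gap is exactly the gap between classical and free Poisson sampling. We conjecture that Theorem 2(b) holds for arbitrary streams at every $\kappa$. It would also be useful to know how the threshold depends on the number of outputs per sample, which is large in our hard instances.

## Appendix

### A. Proof of Lemma 1

Rescale so that every coordinate of every $z^i$ is at most one. Let $p=|\mathcal X|$, and choose $\delta,\eta\in(0,1)$ with $p\sqrt\delta+(p+1)\eta\le\epsilon$. Start from a Label Cover instance with soundness $\delta$.

**Step 1: A packing system.** The *base learners* are the pairs $(u,\xi)$ with $u\in V_1$ and $\xi:\Omega\to[k]$. A labeling $\sigma$ of the neighbors of $v\in V_2$ is *consistent* if all the values $\pi_{uv}(\sigma(u))$ agree. For each stream $x$, each $v$, and each nonempty set $B$ of base learners $(u,\xi)$ with $u\sim v$, impose

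$$\sum_{(u,\xi)\in B}y_x^{u,\xi}\le\max_{\sigma\text{ consistent}}\sum_{(u,\xi)\in B}z_x^{\xi(\sigma(u))}.\tag{9}$$

An empty maximum is zero. For some constant $\Delta\ge2$, each constraint involves at most $\Delta$ base learners, and each base learner lies in at most $\Delta$ constraints.

If $\sigma$ satisfies every edge, then $y^{u,\xi}=z^{\xi(\sigma(u))}$ is feasible and uses each index in $[k]$ equally often.

Now suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Fix a feasible $y\ge0$ and a stream $x$. With $\xi$ uniform, put

$$e_u=\mathbb E_\xi(y_x^{u,\xi}-\bar z_x)^+,\qquad c_{u,a}=\mathbb E_\xi\big[\mathbf 1[y_x^{u,\xi}>\bar z_x]\,(z_x^{\xi(a)}-\bar z_x)\big].$$

The functions $\xi\mapsto z_x^{\xi(a)}-\bar z_x$, for $a\in\Omega$, are orthogonal and have norm at most one. Bessel's inequality gives $\sum_ac_{u,a}^2\le1$.

For each $v$, apply (9) to the set of pairs with $u\sim v$ and $y_x^{u,\xi}>\bar z_x$. Let $\sigma_v$ attain the maximum, and let $a_v$ be its common projection. Then

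$$\sum_{u\sim v}e_u\le\sum_{u\sim v}c_{u,\sigma_v(u)}\le\sum_{u\sim v}\Big(\sum_{a:\pi_{uv}(a)=a_v}c_{u,a}^2\Big)^{1/2}.$$

If the set is empty, as it must be when no consistent labeling exists, the outer inequality holds for any $a_v$.

Label each $v$ by $a_v$, and give each $u$ the label $a$ with probability at least $c_{u,a}^2$. The edge $(u,v)$ is satisfied with probability at least the sum under the square root. Biregularity and the Cauchy–Schwarz inequality now yield

$$\mathbb E_{u,\xi}(y_x^{u,\xi}-\bar z_x)^+\le\sqrt\delta.\tag{10}$$

**Step 2: A template of high girth.** Let $K=\Delta^2$, $C=\lceil8K\eta^{-K}\rceil$ and $\Lambda=4(2C\Delta^2+p)/\eta$. We claim that for some $N$ there are sets $\mathcal W_1,\dots,\mathcal W_K\subseteq[N]^K$, each of size at most $CN$, with two properties.

1. Each $\mathcal W_c$ meets every product $I_1\times\dots\times I_K$ in which all $|I_i|\ge\eta N$.
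2. The graph joining each $(c,w)$, $w\in\mathcal W_c$, to the vertices $(i,w_i)$, $i\in[K]$, has girth greater than $\Lambda$.

To see this, draw $CN$ independent uniform tuples for each $c$. A fixed product receives at least $8KN$ of them in expectation, and fewer than $4KN$ with probability at most $e^{-KN}$. There are at most $K2^{KN}$ choices of $c$ and the product.

The expected number of cycles of length $2j$ is at most $(KCN)^j(KN)^jN^{-2j}=(K^2C)^j$. For large $N$, some outcome therefore has at least $4KN$ tuples in every product for every $c$, and fewer than $N$ cycles of length at most $\Lambda$. Delete one tuple from each such cycle. The resulting template has constant size, so the reduction is deterministic.

**Step 3: The network.** Color the base learners with $K$ colors so that any two sharing a constraint differ. Color the constraints with $K$ colors so that any two sharing a base learner differ.

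Replace each base learner $\ell$ by $N$ clones $(\ell,n)$, each with its own label type. These clones form $\mathcal L$. For each constraint of color $c$ and each $w\in\mathcal W_c$, create a *shared link* on two new nodes. Its capacity is the right side of (9). Its *users* are the clones $(\ell,w_{\mathrm{color}(\ell)})$, as $\ell$ ranges over the constraint.

The incidence graph of clones and shared links maps to the template graph, injectively on each neighborhood. Its girth thus exceeds $\Lambda$.

Order the shared links arbitrarily. For each clone and stream $x$, create a source of rate one. Join it to the clone by a *route* that passes, in order, through the clone's shared links for stream $x$. Consecutive pieces of the route are joined by private *connectors* of capacity one. The network is acyclic, the routes of each clone form a tree, and the total capacity is at most $(2C\Delta^2+p)|\mathcal L|$.

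In the YES case, send every clone the rates of its base learner along its routes. Each shared link then carries the left side of its constraint, so the allocation is feasible.

**Step 4: Detours carry little flow.** Decompose any feasible flow into simple paths from sources to their learners, ignoring link directions. Consider a path to a clone $\ell_0$ that is not the prescribed route. Since the routes of $\ell_0$ form a tree, this path uses a connector of another clone.

List the owners of its connectors in order, merging consecutive repetitions, as $\ell_0,\ell_1,\dots,\ell_t=\ell_0$. The change from $\ell_{i-1}$ to $\ell_i$ occurs at a shared link $e_i$ that both use. We have $e_i\ne e_{i+1}$, since otherwise the intervening subpath would close a cycle in the tree of $\ell_i$.

Thus $\ell_0,e_1,\ell_1,\dots,e_t,\ell_t$ is a non-backtracking walk in the incidence graph that returns to its start. It contains a cycle, so $2t>\Lambda$. Every detour therefore has more than $\Lambda/2$ links. Even if each direction of a link has the full capacity, the total flow on detours is at most

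$$4(2C\Delta^2+p)|\mathcal L|/\Lambda=\eta|\mathcal L|.$$

**Step 5: Route flows obey the packing system.** For each base learner and stream, let $y^*$ be the $\lceil\eta N\rceil$-th largest route flow among its clones. By property 1, each constraint has a shared link on which every user sends at least its value of $y^*$. Hence $y^*$ satisfies (9), and in the NO case it satisfies (10).

Fewer than $\eta N$ clones exceed $y^*$, each by at most one. Adding the detours, the left side of (6) is at most $(p\sqrt\delta+p\eta+\eta)|\mathcal L|\le\epsilon|\mathcal L|$. ∎

### B. Proof of Lemma 2

The objective in (5) tends to infinity as $Q$ becomes singular or unbounded. A minimizer therefore exists, and it satisfies $Q^{-1}=I+\nabla g(Q)$, where

$$\nabla g(Q)=\sum_x\lambda_x\mathbb E\big[A_x^{1/2}(I+A_x^{1/2}QA_x^{1/2})^{-1}A_x^{1/2}\big].$$

Let $Q$ be any positive definite solution. Then $Q\preceq I\preceq(1+\kappa\|\lambda\|_1)Q$. The iteration map is order preserving, so $Q\preceq Q_k$ for all $k$.

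Suppose that $Q_k\preceq(1+\delta)Q$, and put $\gamma=\kappa/(1+\kappa)$. Since $A_x^{1/2}QA_x^{1/2}\preceq\kappa I$,

$$I+A_x^{1/2}Q_kA_x^{1/2}\preceq(1+\gamma\delta)(I+A_x^{1/2}QA_x^{1/2}).$$

It follows that $\nabla g(Q_k)\succeq\nabla g(Q)/(1+\gamma\delta)$, and so $Q_{k+1}\preceq(1+\gamma\delta)Q$. This proves the rate. The iterates converge to every solution, so the solution is unique. ∎

### C. Proof of Lemma 3

For the upper bound, put $M=\nabla g(Q)=Q^{-1}-I$ and $Y_t=I+S_t+(1-t)M$. By (1) and the concavity of $g$,

$$\frac d{dt}\mathbb E\log\det Y_t=\mathbb E\big[g(Y_t^{-1})-\operatorname{tr}MY_t^{-1}\big]\le g(Q)-\operatorname{tr}MQ.$$

Since $\log\det Y_0=-\log\det Q$ and $\operatorname{tr}MQ=d-\operatorname{tr}Q$, integrating over $[0,1]$ gives $U\le F$.

For the lower bound, let $u(t)=U(t\lambda)$ and $P_t=(I+S_t)^{-1}$. By (1), $u'(t)=\mathbb Eg(P_t)$. Substituting $P_t$ for $Q$ in (5) and taking expectations gives

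$$F\le u(t)+u'(t)-\mathbb E\operatorname{tr}S_tP_t.$$

The eigenvalues $b$ of $P_tA_x$ lie in $[0,\kappa]$, where $b/(1+b)\ge\tau\log(1+b)$. By (2),

$$\mathbb E\operatorname{tr}S_tP_t=t\sum_x\lambda_x\mathbb E\operatorname{tr}\big[P_tA_x(I+P_tA_x)^{-1}\big]\ge\tau t\,u'(t).$$

Thus $F-u\le(1-\tau t)u'$, with $u(0)=0$. Integration yields $F-u(1)\le(1-\tau)^{1/\tau}F$. ∎

### D. Proof of Lemma 4

We have $F=-\log\det(I-R)-\operatorname{tr}R+\sum_j\nu_j\log(1+b_j)$. Expanding the logarithm and using $\operatorname{tr}R^n=\sum_jm_jv_j^\top R^{n-1}v_j$ gives the formula for $F$.

Let $Y=Q+Q^{1/2}S_1Q^{1/2}$, so that $U=-\log\det Q+\mathbb E\log\det Y$. By (3) and (7),

$$\mathbb E\operatorname{tr}e^{-\theta Y}\le\operatorname{tr}\exp\Big(-\theta Q-\sum_j\nu_j(1-e^{-\theta b_j})v_jv_j^\top\Big)=e^{-\theta}\operatorname{tr}e^{Z_\theta},$$

with equality if $d=1$. Now use $\log y=\int_0^\infty(e^{-\theta}-e^{-\theta y})\,d\theta/\theta$. Fubini's theorem applies because $Y\succeq Q\succ0$ and $Y$ is integrable. We obtain

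$$U\ge-\log\det Q-\int_0^\infty\big[\operatorname{tr}Z_\theta+\operatorname{tr}f(Z_\theta)\big]\frac{e^{-\theta}}\theta\,d\theta.$$

Finally, $\int_0^\infty H_\theta(b)e^{-\theta}d\theta/\theta=1-\frac{1+b}b\log(1+b)$. The terms other than $\operatorname{tr}f(Z_\theta)$ therefore sum to $F$. ∎

### E. Proof of Lemma 5

Let $Z=\sum_jm_jh_jv_jv_j^\top$. Define $Z^+$ and $Z^-$ in the same way from $\max(h_j,0)$ and $\min(h_j,0)$, so that $Z^-\preceq Z\preceq Z^+$. The function $f$ is the sum of the nondecreasing function $f(\max(y,0))$ and the nonincreasing function $f(\min(y,0))$. Monotonicity of eigenvalues gives $\operatorname{tr}f(Z)\le\operatorname{tr}f(Z^+)+\operatorname{tr}f(Z^-)$. We may therefore assume that all $h_j$ have the same sign.

Let $P_{jk}=\sqrt{m_jm_k}\,v_j^\top v_k$ and $H=\operatorname{diag}(|h_j|)$. The matrices $P$ and $R$ have the same nonzero eigenvalues, so $0\preceq P\preceq I$. Put

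$$\delta_n=\operatorname{tr}P^nH^n-\operatorname{tr}(PH)^n.$$

By the Lieb–Thirring inequality, $\delta_n\ge0$. The right side of the lemma minus its left side equals $\sum_{n\ge2}(\pm1)^n\delta_n/n!$, where the sign is that of the $h_j$. This settles the nonnegative case.

In the other case, $\|H\|\le1/5$. The commutator $D=PH-HP$ is antisymmetric, and $\|D\|_F^2=2\delta_2$. We can pass from $(PH)^n$ to $P^nH^n$ by $n(n-1)/2$ swaps of adjacent letters. Each swap changes the trace by

$$\pm\operatorname{tr}WD=\pm\tfrac12\operatorname{tr}[(W-W^\top)D],$$

where $W$ is a word with $n-1$ copies of each letter.

The word $W^\top$ is the reverse of $W$, and is reached from $W$ by at most $(n-1)^2$ swaps. Each of these changes the product by at most $5^{2-n}\|D\|_F$ in Frobenius norm. Hence $\delta_n\le\frac12n(n-1)^35^{2-n}\delta_2$, and

$$\sum_{n\ge3\text{ odd}}\frac{\delta_n}{n!}\le\Big(\frac25+\frac4{375}+\cdots\Big)\delta_2\le\frac{\delta_2}2.$$

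The alternating sum is therefore nonnegative. ∎

### F. Proof of Lemma 6

The bounds $1/(1+y)\le(1-e^{-y})/y\le1$ give

$$-b\le\frac{H_\theta(b)}\theta\le\frac{b\theta}{1+b\theta}.$$

In particular $|H_\theta(b)|\le\theta$, so for $r<1$ we may integrate the series of $f$ term by term. This gives the stated expansion with $\mu_n(b)=\mathbb E[(H_\Theta(b)/\Theta)^n]$, where $\Theta$ has the Gamma density $\theta^{n-1}e^{-\theta}/(n-1)!$.

For $n\ge3$, we have $(1+1/y)^n\ge\binom n3y^{-3}$. Hence

$$|\mu_n(b)|\le b^n+b^3\,\frac{n(n+1)(n+2)}{\binom n3}\le61b^3.$$

For $n=2$, the ratio $H_\theta(b)/(b\theta)$ tends to $\theta/2-1$ as $b\to0$ and is at most $1+\theta$ in absolute value. By dominated convergence, $\mu_2(b)/b^2\to\mathbb E(\Theta/2-1)^2=1/2$. ∎
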